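\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbf R}

\begin{document}

\title[Posterior convergence with discontinuous likelihoods]{Posterior convergence for truncated random series in statistical inverse problems with discontinuous likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lasanen proved that weak convergence of prior distributions passes to the posterior distributions when the likelihood is almost everywhere continuous in the unknown and uniformly integrable. We remove both hypotheses for linear problems in which a random series is approximated by truncation. The noise may be infinite-dimensional and non-Gaussian, and the likelihood may be unbounded on every ball. If the terms of the series are independent and have uniformly bounded angular ratio, as is the case for symmetric unimodal coefficients, then finite mutual information between the unknown and the observation gives posterior convergence for almost every observation. The posterior distributions of the coefficient sequence converge in variation, and a first prior moment suffices for the convergence of the conditional means. For Gaussian and Laplace noise the information may be infinite. For identically distributed coefficients of finite variance, the angular condition is also necessary. Finally, we show that Lasanen's hypotheses become necessary, for positive likelihoods on metrizable spaces, when all weakly convergent approximations are admitted. The main tool is a dimension-free maximal inequality for products of convolution operators.
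\end{abstract}

\keywords{Statistical inverse problems, posterior convergence, random series, non-Gaussian noise, mutual information, maximal inequalities}

\maketitle

\section{Introduction}

The Bayesian solution of an inverse problem for a function is computed with a finite-dimensional substitute for the prior, while the data are produced by the function itself. We study whether the computed posterior approaches the correct one when the substitute is refined and the data are kept fixed.

Let the unknown $X$ and the noise $\varepsilon$ be independent random variables in locally convex Souslin spaces $F$ and $G$, let $L:F\to G$ be continuous, and let $Y=L(X)+\varepsilon$. Suppose that $\varepsilon+L(x)$ has a density $\rho(x,\cdot)$ with respect to a measure $\nu$ that does not depend on $x$. The posterior distributions of $X$ and of an approximation $X_n$ are
\begin{equation}\label{bayes}
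\mu(dx,y)=\frac{\rho(x,y)\,\mu_X(dx)}{Z(y)},\qquad
\mu_n(dx,y)=\frac{\rho(x,y)\,\mu_{X_n}(dx)}{Z_n(y)},
\end{equation}
whenever $Z(y)=\E\rho(X,y)$ and $Z_n(y)=\E\rho(X_n,y)$ are positive and finite. Lasanen \cite[Theorem 4.4]{las} proved that weak convergence of $\mu_{X_n}$ to $\mu_X$ implies weak convergence of $\mu_n(\cdot,y)$ to $\mu(\cdot,y)$ under two hypotheses:
\begin{enumerate}
\item[(C)] $\rho(\cdot,y)$ is continuous at $\mu_X$-almost every point;
\item[(U)] $\lim_{C\to\infty}\sup_n\int_{\{\rho(\cdot,y)>C\}}\rho(x,y)\,d\mu_{X_n}(x)=0$.
\end{enumerate}
Both are real restrictions. For square summable signals in white noise, every version of the likelihood is nowhere continuous (Section \ref{gl}). In the Gaussian and Laplace examples of \cite{las}, condition (U) is obtained from exponential moments of the priors. We treat three topics.
\begin{enumerate}
\item[(i)] Removal of (C) and (U) for truncated random series.
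\item[(ii)] The exact class of coefficient distributions for which this is possible.
\item[(iii)] Necessity of (C) and (U) for arbitrary approximations.
\end{enumerate}

\subsection{Case (i): Truncated random series}

Let $L$ be linear, and let $X_n$ be the partial sums of $X=\sum_k\xi_k\phi_k$, where the $\xi_k$ are independent. Nothing like orthogonality is asked of the vectors $\phi_k$ or $L\phi_k$. Suppose that for some $\kappa$
\begin{equation}\label{angle}
|1-\E e^{it\xi_k}|\le\kappa\,(1-|\E e^{it\xi_k}|)\qquad\text{for all $k$ and all $t\in\R$}.
\end{equation}
Every symmetric unimodal distribution satisfies \eqref{angle} with $\kappa=2$. Thus Gaussian, uniform, Besov and Cauchy series are all included.

Our main result, Theorem \ref{main}, says that if the mutual information $I(X;Y)$ is finite, then
\[
\E\,|\rho(X_n,y)-\rho(X,y)|\to0\qquad\text{for $\nu$-almost every }y.
\]
Posterior convergence follows, along the whole sequence, for almost every observation. Condition (C) is not needed, and (U) turns from a hypothesis into a conclusion. Finite information may be replaced by a summability condition on Hellinger distances, which holds automatically for Gaussian and Laplace noise when $L$ maps continuously into the Hilbert space of admissible shifts. Theorem \ref{mean} gives norm convergence of the conditional means when $\E\|X\|<\infty$.

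Convergence on average over $y$ is comparatively easy (Lemma \ref{average}). The difficulty is to keep $y$ fixed, because $Z_n(Y)$ is in general not a martingale in either direction. We overcome it with the maximal inequality
\begin{equation}\label{intromax}
\int\sup_nZ_n\,d\nu\le1+C_\kappa\Big(\sqrt{I(X;Y)}+I(X;Y)\Big)
\end{equation}
of Theorem \ref{max}. Its proof divides the terms of the series at random into two groups. One group smooths the noise and the other smooths the test function.

\subsection{Case (ii): The distribution of the coefficients}

For independent, identically distributed, nonconstant coefficients of finite variance, Theorem \ref{sharp} shows that \eqref{angle} is necessary and sufficient for almost sure posterior convergence in all dominated linear problems of finite information. For example, uniform coefficients always give convergence, whereas random signs need not.

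\subsection{Case (iii): Arbitrary approximations}

Theorem \ref{main} does not contain Lasanen's theorem, which allows nonlinear $L$ and any weakly convergent priors. Theorem \ref{converse} shows that some restriction is unavoidable. For a positive likelihood and a prior on a metrizable space that is not a point mass, the posteriors converge almost surely for \emph{every} approximating sequence if and only if some version of $\rho(\cdot,y)$ is bounded and satisfies (C) for almost every $y$.

\emph{Notations:} The distribution of a random variable $V$ is $\mu_V$, its characteristic functional is $\widehat\mu_V$, and $m(f)=\int f\,dm$. The relative entropy of two probability measures or densities is $H(\cdot|\cdot)$. Hence $I(X;Y)=\E H(\rho(X,\cdot)|Z)$. Standard facts on Souslin spaces and Gaussian measures can be found in \cite{bogm,bog}.

\subsection{A literature review}

The theorem of \cite{las} extended work of Lassas, Saksman and Siltanen \cite{lss} and Helin \cite{helin} on Gaussian noise. Stuart \cite{stuart} obtained Hellinger estimates from pointwise bounds on the log-likelihood, and Hosseini \cite{hoss} carried this approach to heavy-tailed series priors. Christen et al.\ \cite{christen} assume a bounded continuous likelihood. Sprungk \cite{sprungk} proved local Lipschitz dependence on the prior for bounded likelihoods, with a Lipschitz condition for the Wasserstein estimates. His Remark 2 points out that boundedness excludes infinite-dimensional Gaussian data. The perturbation bounds of \cite{ghhh,hh} use local Lipschitz constants of the log-likelihood. Several of these results give rates at a prescribed observation, which ours do not, but they do not cover mutually singular priors combined with a nowhere continuous likelihood.

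Some results avoid pointwise regularity. Almost sure convergence is known in linear problems where both the prior and the noise are Gaussian \cite{als,thesis}. Piiroinen \cite{pii} allows general noise, but requires increasing conditioning $\sigma$-algebras and evaluates the $n$th posterior at the $n$th model's own observation. In filtering theory, continuity of the observation kernel in variation gives convergence of the posteriors in distribution \cite{fkz,ksy}.

Our methods are related to ergodic theory. Condition \eqref{angle} is the bounded angular ratio condition, under which Bellow, Jones and Rosenblatt \cite{bjr} proved almost everywhere convergence of convolution powers in $L^p$, $p>1$. Its failure leads to sweeping out \cite{cl,losert}, and our counterexample uses the same mechanism. Products of different measures on $\mathbf Z$ are studied in \cite{rsw}. Factoring an operator into two halves is the idea behind Rota's theorem \cite{rota}, which applies to increments of the form $\xi-\xi'$ with $\xi'$ an independent copy of $\xi$. The uniform distribution is not of this form, and random splitting takes the place of the exact factorization. We also use Maharam's extension of a nonsingular action \cite{mah}. We have not found \eqref{intromax} in the literature.

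\section{Posterior distributions and translation operators}

\subsection{The assumptions}

The first assumption is the domination hypothesis of \cite{las}.

\begin{definition}
\emph{Assumption A} consists of the following conditions.
\begin{enumerate}
\item $F$ and $G$ are locally convex Souslin spaces with their Borel $\sigma$-algebras, and $L:F\to G$ is continuous.
\item The noise $\varepsilon$ is independent of $(X,X_1,X_2,\dots)$.
\item There is a $\sigma$-finite $\nu$ such that $\mu_{\varepsilon+L(x)}\ll\nu$ for all $x\in F$.
\end{enumerate}
\end{definition}

The Borel $\sigma$-algebra of $G$ is countably generated, so $\rho$ has a finite, jointly measurable version. We fix any such version. Another version changes $\rho(X,y)$ and $\rho(X_n,y)$ only on a $P\otimes\nu$-null set. Passing from a dominating measure $\nu_0$ to $\nu\gg\nu_0$ multiplies $\rho$ by $d\nu_0/d\nu$. Our almost everywhere convergence statements therefore do not depend on these choices. Note that $\mu_Y=Z\nu$, so $0<Z<\infty$ holds $\mu_Y$-almost everywhere.

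\begin{definition}
Let $\kappa\ge1$. An $F$-valued random variable $V$ is \emph{$\kappa$-sectorial} if it takes its values in a finite-dimensional subspace and
\[
|1-\widehat\mu_V(\alpha)|\le\kappa\,(1-|\widehat\mu_V(\alpha)|)\qquad\text{for all }\alpha\in F'.
\]
\emph{Assumption S} means that $L$ is linear, that $X_n=V_1+\dots+V_n$ with independent $\kappa$-sectorial $V_k$ and a common $\kappa$, and that $X_n\to X$ almost surely. We then put $X_0=0$ and $\Sigma_l=\sigma(V_1,\dots,V_l)$.
\end{definition}

Finite sums of independent $\kappa$-sectorial variables are $\kappa$-sectorial. Indeed, the values $z,w$ of two such characteristic functionals satisfy
\[
|1-zw|\le|1-z|+|z||1-w|\le\kappa(1-|zw|).
\]

\subsection{Translation operators}

Let $(W,m)$ be a $\sigma$-finite measure space with a countably generated $\sigma$-algebra. By an \emph{action} of $F$ we mean a family of bijections $\tau_x$ of $W$ with the following properties. The maps $(x,z)\mapsto\tau_xz$ and $(x,z)\mapsto\tau_x^{-1}z$ are measurable, each $m\circ\tau_x^{-1}$ is equivalent to $m$, and $\tau_{x+x'}=\tau_x\circ\tau_{x'}$ almost everywhere for each pair $x,x'$. Choose a jointly measurable version of $r_x=d(m\circ\tau_x^{-1})/dm$ with values in $(0,\infty)$, and set
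\[
T_xq=r_x\,(q\circ\tau_x^{-1}),\qquad U_x\psi=\sqrt{r_x}\,(\psi\circ\tau_x^{-1}).
\]
Then $T$ represents the additive group of $F$ on $L^1(m)$ by positive operators that preserve integrals and relative entropies. Similarly, $U$ is a unitary representation on $L^2(m)$, and $\sqrt{T_xq}=U_x\sqrt q$ for $q\ge0$.

For an $F$-valued random variable $V$ define $S_Vq=\E T_Vq$ and $A_V\psi=\E U_V\psi$. The operators $S_V$ commute with each other and with every $T_x$. For independent variables we have $S_{V+V'}=S_VS_{V'}$ and $A_{V+V'}=A_VA_{V'}$. The adjoint of $S_V$ is given by $S_V^*v(z)=\E v(\tau_Vz)$.

\begin{lemma}\label{action}
If Assumption A holds and $L$ is linear, then $\nu$ can be chosen so that $\tau_xy=y+Lx$ is an action on $(G,\nu)$. With $p=\rho(0,\cdot)$ we have $\rho(x,\cdot)=T_xp$.
\end{lemma}

\begin{proof}
By the Halmos--Savage theorem \cite{hs}, there is a probability measure $\nu$ whose null sets are exactly the sets $N$ with $\mu_\varepsilon(N-Lx)=0$ for all $x$. This class of sets is invariant under translations by $L(F)$. Addition in a Souslin vector space is jointly measurable, so we have an action. The function $T_xp$ is the density of the image of $\mu_\varepsilon$ under $\tau_x$.
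\end{proof}

For any action and any real $\psi\in L^2(m)$ put
\[
\mathcal E_V(\psi)=\E\|U_V\psi-\psi\|^2,\qquad
\mathcal D_V(\psi)=\|\psi\|^2-\|A_V\psi\|^2=\min_{c\in L^2(m)}\E\|U_V\psi-c\|^2 .
\]

\begin{lemma}\label{sector}
If $V$ is $\kappa$-sectorial, then $\mathcal D_{-V}=\mathcal D_V\le\mathcal E_V\le2\kappa\mathcal D_V$ and
\[
|\langle\psi-A_V\psi,\chi\rangle|\le\kappa\sqrt{\mathcal D_V(\psi)\mathcal D_V(\chi)}.
\]
\end{lemma}

\begin{proof}
Restrict $U$ to a finite-dimensional subspace that carries $V$. It is weakly measurable and $L^2(m)$ is separable. By the theorems of von Neumann and Stone \cite[Section VIII.4]{rs}, it is strongly continuous and has the form $U_x=\int e^{i\langle x,\alpha\rangle}d\Pi(\alpha)$ for a spectral measure $\Pi$. Each functional $\alpha$ on the subspace extends to an element of $F'$. Hence $A_V=\int\varphi\,d\Pi$, where $|1-\varphi|\le\kappa(1-|\varphi|^2)$, and
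\[
\mathcal D_{\pm V}(\psi)=\int(1-|\varphi|^2)\,d\langle\Pi\psi,\psi\rangle.
\]
The Cauchy--Schwarz inequality gives the bilinear estimate. Since $\mathcal E_V(\psi)=2\langle\psi-A_V\psi,\psi\rangle$, we get $\mathcal E_V\le2\kappa\mathcal D_V$. The choice $c=\psi$ gives $\mathcal D_V\le\mathcal E_V$.
\end{proof}

\subsection{Mutual information}

For a random probability density $q_\theta$ and a fixed probability density $q'$, the chain rule for relative entropy gives the following identity in $[0,\infty]$:
\begin{equation}\label{comp}
\E H(q_\theta|q')=\E H(q_\theta|\E q_\theta)+H(\E q_\theta|q').
\end{equation}
Write $I(V,q)=\E H(T_Vq|S_Vq)$. For the action of Lemma \ref{action} we have $I(X,p)=I(X;Y)$.

\begin{lemma}\label{chain}
Let $q$ be a probability density. If $V$ and $V'$ are independent, then
\[
I(V+V',q)=I(V,q)+I(V',S_Vq).
\]
If $V$ is $\kappa$-sectorial, then $\mathcal E_V(\sqrt q)\le2\kappa I(V,q)$.
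\end{lemma}

\begin{proof}
By \eqref{comp} and the invariance of relative entropy under $T_x$,
\[
\E H(T_{V+x}q|S_{V+V'}q)=I(V,q)+H(T_xS_Vq|S_{V'}S_Vq).
\]
Integration with respect to $\mu_{V'}$ gives the first claim. For the second, take $c=\sqrt{S_Vq}$ in the definition of $\mathcal D_V$, and use $\|\sqrt a-\sqrt b\|^2\le H(a|b)$ and Lemma \ref{sector}.
\end{proof}

\begin{remark}
Let $\nu$ be a centered Gaussian measure whose Cameron--Martin space $\mathcal H$ contains $L(F)$, and let $H(\mu_\varepsilon|\nu)<\infty$. For $h\in\mathcal H$ let $\widehat h$ be the associated measurable linear functional. The Cameron--Martin formula gives
\[
H(\mu_{\varepsilon+h}|\nu)=H(\mu_\varepsilon|\nu)+\E\widehat h(\varepsilon)+\tfrac12\|h\|_{\mathcal H}^2 .
\]
Moreover, $\E\widehat h(\varepsilon)\le H(\mu_\varepsilon|\nu)+\log\nu(e^{\widehat h})$, and the last term equals $\frac12\|h\|_{\mathcal H}^2$. By \eqref{comp},
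\begin{equation}\label{gauss}
I(X;Y)\le2H(\mu_\varepsilon|\nu)+\E\|L(X)\|_{\mathcal H}^2 .
\end{equation}
\end{remark}

\section{A maximal inequality}

In this section the action on $(W,m)$ is arbitrary. For a probability density $q$ and a measurable $v:W\to[0,1]$ put
\[
\Gamma_V(q,v)=\int q\,\big(S_V^*(v^2)-(S_V^*v)^2\big)\,dm=\int q(z)\operatorname{Var}\big(v(\tau_Vz)\big)\,dm(z).
\]
Squaring is $2$-Lipschitz on $[0,1]$, so $\Gamma_V(q,v^2)\le4\Gamma_V(q,v)$.

\begin{lemma}\label{step}
If $V$ is $\kappa$-sectorial and $e=\mathcal E_V(\sqrt q)$, then
\[
\Big|\int(S_Vq-q)\,v\,dm\Big|\le2\kappa\sqrt{e\,\Gamma_V(q,v)}+3\kappa e .
\]
\end{lemma}

\begin{proof}
Let $\psi=\sqrt q$. Since $T_Vq=(U_V\psi)^2$,
\[
\int(S_Vq-q)v\,dm=2\langle A_V\psi-\psi,\psi v\rangle+\E\int(U_V\psi-\psi)^2v\,dm .
\]
The last term lies in $[0,e]$. Furthermore,
\[
U_{-V}(\psi v)-\psi S_V^*v=(U_{-V}\psi-\psi)\,(v\circ\tau_V)+\psi\,(v\circ\tau_V-S_V^*v).
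\]
Taking norms in $L^2(P\otimes m)$ and using $\mathcal D_V=\mathcal D_{-V}$, we find
\[
\sqrt{\mathcal D_V(\psi v)}\le\sqrt e+\sqrt{\Gamma_V(q,v)}.
\]
By Lemma \ref{sector}, the absolute value of the integral is at most $2\kappa\sqrt e\,(\sqrt e+\sqrt{\Gamma_V(q,v)})+e$.
\end{proof}

\begin{theorem}\label{max}
Let $X=\sum_kV_k$ be an almost surely convergent series of independent $\kappa$-sectorial variables with partial sums $X_n$. Let $p$ be a probability density on $W$ such that
\[
B:=\min\Big\{4\kappa I(X,p),\ \sum_k\mathcal E_{V_k}(\sqrt p)\Big\}<\infty .
\]
Then for every $l\ge0$ the functions $p_{l,n}=S_{X_n-X_l}p$ converge $m$-almost everywhere as $n\to\infty$, and
\[
\int\sup_{n\ge l}p_{l,n}\,dm\le M(B):=1+4\kappa\sqrt B+21\kappa^2B .
\]
\end{theorem}

\begin{proof}
By Lemma \ref{chain}, deleting the first $l$ terms does not increase $B$. It is therefore enough to treat $p_n=p_{0,n}$. We abbreviate the subscript $V_k$ to $k$.

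Let $\eta_1,\eta_2,\dots$ be auxiliary independent variables, uniform on $\{0,1\}$, with expectation $\E_\eta$. Define
\[
q_k=\Big(\prod_{j\le k}S_j^{\eta_j}\Big)p,\qquad R_k=\prod_{j\le k}S_j^{1-\eta_j},\qquad e_k=\E_\eta\,\mathcal E_k(\sqrt{q_{k-1}}).
\]
By commutativity, $p_k=R_kq_k$ for every value of $\eta$.

\emph{Step 1: $\sum_ke_k\le B$.} For fixed $\eta$ and $N$, Lemma \ref{chain} gives
\[
\sum_{k\le N}\eta_kI(V_k,q_{k-1})=I\Big(\sum_{k\le N}\eta_kV_k,\,p\Big)\le I(X,p),
\]
because the sum of the remaining terms of $X$ is independent of the selected ones. Since $\eta_k$ is independent of $q_{k-1}$,
\[
\sum_ke_k=2\,\E_\eta\sum_k\eta_k\mathcal E_k(\sqrt{q_{k-1}})\le4\kappa I(X,p).
\]
On the other hand, $(\sqrt a-\sqrt b)^2$ is jointly convex, so the $S_j$ do not increase Hellinger distances. They commute with each $T_x$, and hence $e_k\le\mathcal E_k(\sqrt p)$.

\emph{Step 2: an energy estimate.} Fix $0\le J<N$ and a measurable function $n:W\to\{J,\dots,N\}$ that does not depend on $\eta$. Put $b_k=1_{\{n\ge k\}}$ and
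\[
v_k=R_k^*b_{k+1},\qquad\Phi_k=\E_\eta\int q_kv_k^2\,dm,\qquad\gamma_k=\E_\eta\,\Gamma_k(q_{k-1},v_{k-1}).
\]
Both $v_k$ and $\Phi_k$ take values in $[0,1]$. The pair $(q_{k-1},v_{k-1})$ depends only on $\eta_1,\dots,\eta_{k-1}$.

We now use $b_{k+1}\le b_k$. If $\eta_k=1$, then $q_k=S_kq_{k-1}$ and $v_k\le v_{k-1}$. If $\eta_k=0$, then $q_k=q_{k-1}$ and $v_k\le S_k^*v_{k-1}$. In both cases
\[
\int q_kv_k^2\,dm\le\int(S_kq_{k-1})\,v_{k-1}^2\,dm-(1-\eta_k)\,\Gamma_k(q_{k-1},v_{k-1}).
\]
Apply Lemma \ref{step} to $v_{k-1}^2$, average over $\eta$, and use the Cauchy--Schwarz inequality. This gives
\[
\Phi_k\le\Phi_{k-1}+4\kappa\sqrt{e_k\gamma_k}+3\kappa e_k-\tfrac12\gamma_k
\le\Phi_{k-1}+19\kappa^2e_k-\tfrac14\gamma_k .
\]
With $B_J=\sum_{k>J}e_k$, summation yields
\begin{equation}\label{energy}
\sum_{k=J+1}^N\gamma_k\le4+76\kappa^2B_J .
\end{equation}

\emph{Step 3: conclusion.} For every $\eta$ we have $p_k-p_{k-1}=R_{k-1}(S_kq_{k-1}-q_{k-1})$. Consequently,
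\begin{align*}
\int\big(p_{n(z)}(z)-p_J(z)\big)\,dm(z)&=\sum_{k=J+1}^N\int(p_k-p_{k-1})\,b_k\,dm\\
&=\sum_{k=J+1}^N\E_\eta\int(S_kq_{k-1}-q_{k-1})\,v_{k-1}\,dm .
\end{align*}
By Lemma \ref{step} and \eqref{energy}, the absolute value of this sum is at most
\[
2\kappa\sqrt{B_J(4+76\kappa^2B_J)}+3\kappa B_J\le M(B_J)-1 .
\]
Choose $n(z)$ first as a maximizing and then as a minimizing index of $p_n(z)$, and let $N\to\infty$. The first choice with $J=0$ gives the maximal inequality. The two choices together give
\[
\int\Big(\sup_{n\ge J}p_n-\inf_{n\ge J}p_n\Big)dm\le2\big(M(B_J)-1\big).
\]
The right side tends to zero as $J\to\infty$, so $p_n$ converges almost everywhere.
\end{proof}

\section{Converging approximations}

In this section Assumptions A and S are in force, and $\nu$, $p$ and the action are those of Lemma \ref{action}. Let
\[
d(x)=\big\|\sqrt{\rho(x,\cdot)}-\sqrt{\rho(0,\cdot)}\big\|_{L^2(\nu)}
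\]
be the Hellinger distance between $\mu_{\varepsilon+Lx}$ and $\mu_\varepsilon$. The hypothesis of Theorem \ref{max} then reads
\begin{equation}\label{hyp}
I(X;Y)<\infty\qquad\text{or}\qquad\sum_k\E\,d(V_k)^2<\infty .
\end{equation}
The first lemma identifies the limits. It does not use \eqref{hyp}.

\begin{lemma}\label{average}
We have $\int\E|\rho(X_n,y)-\rho(X,y)|\,d\nu(y)\to0$.
\end{lemma}

\begin{proof}
Let $\psi=\sqrt p$. The bounded $L^2(\nu)$-valued martingale
\[
\E[U_X\psi|\Sigma_l]=U_{X_l}A_{X-X_l}\psi
\]
converges to $U_X\psi$. Hence $\|A_{X-X_l}\psi\|\to1$. For $n>l$ the variable $X_n-X_l$ is $\kappa$-sectorial, and $A_{X-X_l}=A_{X-X_n}A_{X_n-X_l}$. Lemma \ref{sector} gives
\[
\E\|U_{X_n}\psi-U_{X_l}\psi\|^2\le2\kappa\big(1-\|A_{X_n-X_l}\psi\|^2\big)\le2\kappa\big(1-\|A_{X-X_l}\psi\|^2\big).
\]
Thus $U_{X_n}\psi$ is Cauchy in $L^2(P\otimes\nu)$, and the squares $\rho(X_n,\cdot)$ converge in $L^1(P\otimes\nu)$. Along a subsequence they converge in $L^1(\nu)$ for almost every $\omega$. Since $\mu_{\varepsilon+LX_n(\omega)}$ converges weakly to $\mu_{\varepsilon+LX(\omega)}$, the limit is $\rho(X,\cdot)$.
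\end{proof}

The next lemma is an instance of the principle that strict convexity turns weak convergence into strong convergence (cf.\ \cite{vis}).

\begin{lemma}\label{convex}
Let $f_n,f\ge0$ be integrable random variables, where $f$ is almost surely a measurable function of $(V_k)$. Suppose that $\E[f_n|\Sigma_l]\to\E[f|\Sigma_l]$ in $L^1(P)$ for every $l\ge0$, and that $\E\frac{f_n}{1+f_n}\to\E\frac f{1+f}$. Then $\E|f_n-f|\to0$.
\end{lemma}

\begin{proof}
Put $a_n=1+f_n$, $a=1+f$ and $c_l=\E[a|\Sigma_l]$. All of these are at least $1$, so
\[
\E\Big(\frac1{c_l}-\frac1{a_n}\Big)^2\le\E\,a_n\Big(\frac1{c_l}-\frac1{a_n}\Big)^2=\E\frac{a_n}{c_l^2}-2\,\E\frac1{c_l}+\E\frac1{a_n}.
\]
As $n\to\infty$, the right side tends to $\E(1/a-1/c_l)$. By martingale convergence, $1/c_l\to1/a$ in $L^2(P)$. Therefore $1/a_n\to1/a$ in $L^2(P)$, and $f_n\to f$ in probability. The case $l=0$ gives $\E f_n\to\E f$, and Scheff\'e's lemma completes the proof.
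\end{proof}

To verify the nonlinear hypothesis of Lemma \ref{convex}, we apply Theorem \ref{max} on a larger space.

\begin{lemma}\label{lift}
If \eqref{hyp} holds, then for $\nu$-almost every $y$
\[
\E\frac{\rho(X_n,y)}{1+\rho(X_n,y)}\to\E\frac{\rho(X,y)}{1+\rho(X,y)} .
\]
\end{lemma}

\begin{proof}
On $W=G\times(0,\infty)$ with $m=\nu\otimes dt$ consider the Maharam extension
\[
\widetilde\tau_x(y,t)=\big(y+Lx,\ t\,r_x(y+Lx)\big).
\]
These bijections preserve $m$. They form an action because $r_{x+x'}(y)=r_x(y)r_{x'}(y-Lx)$ almost everywhere. For $a>0$ the function $k_a(t)=a/(a+t)^2$ is a probability density on $(0,\infty)$. Hence $\widetilde p(y,t)=(p(y)/(p(y)+t))^2$ is a probability density on $W$, and
\[
\widetilde T_x\widetilde p\,(y,t)=\widetilde p\big(y-Lx,\,t/r_x(y)\big)=\Big(\frac{\rho(x,y)}{\rho(x,y)+t}\Big)^2=\rho(x,y)\,k_{\rho(x,y)}(t).
\]
We check that each alternative in \eqref{hyp} passes to $\widetilde p$.

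For $a,b>0$ we have $k_a/k_b\le\max(a/b,b/a)$, so $H(k_a|k_b)\le|\log(a/b)|$. Apply \eqref{comp} with $q'(y,t)=Z(y)k_{Z(y)}(t)$. Since $u\log^-u\le1/e$, we obtain
\[
I(X,\widetilde p)\le I(X;Y)+\E\Big|\log\frac{\rho(X,Y)}{Z(Y)}\Big|\le2I(X;Y)+\frac2e .
\]
For $a,b\ge0$, not both zero, the inequality $(a+t)(b+t)\ge t(a+b+t)$ gives
\[
\int_0^\infty\Big(\frac a{a+t}-\frac b{b+t}\Big)^2dt\le\int_0^\infty\frac{(a-b)^2\,dt}{(a+b+t)^2}=\frac{(a-b)^2}{a+b}\le2(\sqrt a-\sqrt b)^2 .
\]
Thus $\mathcal E_{V_k}(\sqrt{\widetilde p})\le2\,\E d(V_k)^2$ for the extended action.

By Theorem \ref{max}, the functions $\E\widetilde T_{X_n}\widetilde p$ converge $m$-almost everywhere. They are bounded by $1$, and $\int_0^1a^2(a+t)^{-2}dt=a/(1+a)$. Integration over $0<t<1$ shows that the sequence in the statement converges for $\nu$-almost every $y$. Lemma \ref{average} identifies its limit.
\end{proof}

\begin{theorem}\label{main}
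Let Assumptions A and S and condition \eqref{hyp} hold. Then
\begin{equation}\label{lone}
\E\,|\rho(X_n,y)-\rho(X,y)|\to0\qquad\text{for $\nu$-almost every }y.
\end{equation}
Consequently, for $\mu_Y$-almost every $y$:
\begin{enumerate}
\item $Z_n(y)\to Z(y)\in(0,\infty)$, and {\rm(U)} holds;
\item the posterior distributions $\mu_n(\cdot,y)$ converge weakly to $\mu(\cdot,y)$;
\item the posterior distribution of the whole sequence $(V_k)$ in the model $LX_n+\varepsilon$ converges in variation to its posterior distribution in the model $LX+\varepsilon$, both being evaluated at $y$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $l$, and write $X_\infty=X$ and $p_{l,\infty}=S_{X-X_l}p$. By Theorem \ref{max}, the sequence $p_{l,n}$ converges almost everywhere and has an integrable majorant. Its limit is $p_{l,\infty}$, by Lemma \ref{average} applied to the series $X-X_l$. Hence
\[
\delta_N=\sup_{n\ge N}|p_{l,n}-p_{l,\infty}|
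\]
decreases to zero in $L^1(\nu)$. By independence and Fubini's theorem, for almost every $y$ we have
\begin{equation}\label{cond}
\E[\rho(X_n,y)|\Sigma_l]=(T_{X_l}p_{l,n})(y)\quad\text{almost surely},\qquad l\le n\le\infty .
\end{equation}
It follows that
\[
\sup_{n\ge N}\E\big|\E[\rho(X_n,y)-\rho(X,y)|\Sigma_l]\big|\le(S_{X_l}\delta_N)(y).
\]
The right side decreases with $N$ and has integral $\nu(\delta_N)$, so it tends to zero almost everywhere. Discard the exceptional sets for all $l$, the exceptional set of Lemma \ref{lift}, and the null set where $Z$ or some $Z_n$ is infinite. For every remaining $y$, Lemma \ref{convex} gives \eqref{lone}.

Claim (1) follows because an $L^1$-convergent sequence is uniformly integrable. The probability measures $Z_n(y)^{-1}\rho(X_n,y)P$ converge in variation to $Z(y)^{-1}\rho(X,y)P$. Their images under $(V_k)$ are the measures in (3). Finally, if $f$ is bounded and continuous on $F$, then $f(X_n)\to f(X)$ boundedly and almost surely. Together with \eqref{lone} this gives $\E f(X_n)\rho(X_n,y)\to\E f(X)\rho(X,y)$. The exceptional set of $y$ does not depend on $f$, which proves (2).
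\end{proof}

We turn to the conditional mean estimates.

\begin{theorem}\label{mean}
Under the hypotheses of Theorem \ref{main}, let $F$ be a separable Banach space, and let $\E\|X\|^s<\infty$ for some $s\ge1$. Then for $\mu_Y$-almost every $y$ the measures $\mu_n(\cdot,y)$ converge to $\mu(\cdot,y)$ in the Wasserstein distance of order $s$. In particular, $\int x\,\mu_n(dx,y)\to\int x\,\mu(dx,y)$ in norm.
\end{theorem}

\begin{proof}
For an almost surely convergent series of independent Banach space valued variables, $\E\|X\|^s<\infty$ implies $\E\sup_n\|X_n\|^s<\infty$. This is Hoffmann-J\o rgensen's theorem \cite[Chapter 6]{lt}.

For $C>0$ put $g_n=\max_{j\le n}\|X_j\|^s1_{\{\|X_j\|>C\}}$. The increments $g_j-g_{j-1}$ are nonnegative and $\Sigma_j$-measurable. With $p_j^*=\sup_{n\ge j}p_{j,n}$, formula \eqref{cond} gives
\[
\sup_n\E[g_n\rho(X_n,y)]\le\sum_{j\ge1}\E\big[(g_j-g_{j-1})\,(T_{X_j}p_j^*)(y)\big].
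\]
By Theorem \ref{max}, the $\nu$-integral of the right side is at most $M(B)\,\E\sup_ng_n$, which tends to zero as $C\to\infty$. The left side decreases with $C$, so it tends to zero for almost every $y$. Since $Z_n(y)\to Z(y)>0$, the function $\|x\|^s$ is uniformly integrable with respect to the measures $\mu_n(\cdot,y)$. Together with weak convergence, this gives Wasserstein convergence \cite[Theorem 6.9]{vil}. The distance between the means is at most the Wasserstein distance.
\end{proof}

\section{Necessity of the assumptions}

\subsection{The angular condition}

\begin{theorem}\label{sharp}
Let $\xi_1,\xi_2,\dots$ be independent, identically distributed, nonconstant real random variables of finite variance. The following are equivalent.
\begin{enumerate}
\item[(a)] Condition \eqref{angle} holds for some $\kappa$.
\item[(b)] Whenever Assumption A holds, $L$ is linear, $X_n=\sum_{k\le n}\xi_k\phi_k$ converges almost surely to $X$, and $I(X;Y)<\infty$, the measures $\mu_n(\cdot,y)$ converge weakly to $\mu(\cdot,y)$ for $\mu_Y$-almost every $y$.
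\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{main} shows that (a) implies (b). Suppose that (a) fails.

\emph{Step 1: almost deterministic rotations.} For any $\kappa>1$ there is a $t$ such that $\E e^{it\xi_1}=re^{i\vartheta}$ violates \eqref{angle}. After changing the sign of $t$ if necessary, we have $0\le\vartheta\le\pi$. Since $|1-re^{i\vartheta}|\le1-r+\vartheta$, it follows that $\vartheta>(\kappa-1)(1-r)$. Let $N=\lceil\pi/(2\vartheta)\rceil$ and $\theta=N\vartheta$. Then $\theta\in[\pi/2,3\pi/2]$ and
\begin{equation}\label{rot}
\E\big|e^{it(\xi_1+\dots+\xi_N)}-e^{i\theta}\big|^2=2(1-r^N)\le2N(1-r)\le\frac{3\pi}{\kappa-1}.
\end{equation}

\emph{Step 2: the series.} Take $F=\ell^2$ and $G=\R^\infty$. Let $L$ be the inclusion, and let $\nu$ be the product of standard normal distributions. Fix $j_0$ with $\sum_{j\ge j_0}2(7/8)^j\le1/2$. Group the coordinates as $y=(y_0,y')$, where $y'=(y^j)_{j\ge j_0}$ and $y^j\in\R^j$. Let $\phi_1$ be the unit vector of the coordinate $y_0$. The other $\phi_k$ are defined block by block.

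For block $j$, fix a finite walk along the edges of $\{0,1\}^j$ that starts at $0$ and visits every vertex. Take $t,N,\theta$ from Step 1 and a number $\omega_j>0$. To each move $\pm e_i$ of the walk assign the next $N$ indices $k$, and put $\phi_k=\pm(t/\omega_j)e_i$ in block $j$. If $\kappa$ in \eqref{rot} is large enough, there is an event $\Omega_j$ with $P(\Omega_j)\ge1-e^{-j^2}$ on which the following holds. Whenever the walk is at a vertex $v$ after $n$ terms, each coordinate of $\omega_jX_n^j$ is within $\pi/8$ of the corresponding coordinate of $\theta v$ modulo $2\pi$. This event depends only on the coefficients of block $j$, and not on $\omega_j$. Put
\[
K_j=\{w\in\R^j:\operatorname{dist}(\omega_jw_i,2\pi\mathbf Z)\ge\pi/8\text{ for all }i\}.
\]
For any real $a$, one of $a$ and $a-\theta$ is at distance at least $\pi/4$ from $2\pi\mathbf Z$. Hence for every $y^j$ there is a time $n_j=n_j(y^j)$ in the $j$th walk such that
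\begin{equation}\label{hit}
y^j-X_{n_j}^j\in K_j\quad\text{on }\Omega_j .
\end{equation}
The standard Gaussian measure of $K_j$ tends to $(7/8)^j$ as $\omega_j\to\infty$. Choose $\omega_j$ so large that this measure is at most $2(7/8)^j$ and that the sum of $(\E\xi_1^2)^{1/2}\|\phi_k\|$ over the block is at most $2^{-j}$. Then the series converges absolutely almost surely, and $\E\|X\|^2<\infty$. The set $K=\{w':w^j\in K_j\text{ for some }j\}$ has Gaussian measure at most $1/2$.

\emph{Step 3: the noise.} Let
\[
\frac{d\mu_\varepsilon}{d\nu}(w)=1+\tfrac12\tanh(w_0)\,1_K(w').
\]
Assumption A holds, $\mu_Y$ is equivalent to $\nu$, and $I(X;Y)<\infty$ by \eqref{gauss}. Since $\tanh$ is odd, $\varepsilon'$ is standard white noise. Let $\rho_0(x',y')$ be its Cameron--Martin density, and put
\[
\beta_n(y')=\frac{\E[1_K(y'-X_n')\,\rho_0(X_n',y')]}{\E\rho_0(X_n',y')},\qquad1\le n\le\infty,
\]
where $X_\infty=X$. By \eqref{bayes}, the distribution of $x_0$ under $\mu_n(\cdot,y)$ is proportional to
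\begin{equation}\label{marg}
\big(1+\tfrac12\beta\tanh(y_0-x_0)\big)\,e^{-(y_0-x_0)^2/2}\,\mu_{\xi_1}(dx_0)
\end{equation}
with $\beta=\beta_n(y')$. The same holds for $\mu(\cdot,y)$ with $\beta=\beta_\infty(y')$. The normalized measure \eqref{marg} depends continuously on $\beta\in[0,1]$. It determines $\beta$, because $\xi_1$ is not constant.

\emph{Step 4: divergence.} The weight $\rho_0(X_n',y')$ is a product of independent block factors, and the $j$th factor is proportional to $\exp(-|y^j-X_n^j|^2/2)$. Also $P(|X_n^j|\le1)\ge1/2$. Thus \eqref{hit} gives
\[
1-\beta_{n_j}(y')\le2\exp\big(-j^2+\tfrac12(|y^j|+1)^2\big).
\]
By the Borel--Cantelli lemma, almost every $y$ satisfies $|y^j|^2\le2j$ for all large $j$. Therefore $\beta_{n_j}(y')\to1$, while $n_j\to\infty$. On the other hand, $\beta_\infty(Y')=P(\varepsilon'\in K|Y')$ has expectation at most $1/2$, so $\beta_\infty(Y')<1$ with probability at least $1/2$. For these observations $\mu_n(\cdot,y)$ does not converge weakly to $\mu(\cdot,y)$.
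\end{proof}

\subsection{Arbitrary approximations}

Mazzone \cite{maz} characterized the almost everywhere continuous functions by the convergence of their integrals along all weakly convergent sequences. Here the exceptional set of observations may depend on the sequence, so a suitable version of the likelihood has to be constructed. The mapping $L$ may be nonlinear.

\begin{theorem}\label{converse}
Let Assumption A hold with $F$ metrizable and $\rho>0$, and suppose that $\pi=\mu_X$ is not a point mass. The following are equivalent.
\begin{enumerate}
\item[(a)] For every sequence of priors $\pi_n$ that converges weakly to $\pi$, the corresponding posteriors $\mu_n(\cdot,y)$ converge weakly to $\mu(\cdot,y)$ for $\mu_Y$-almost every $y$.
\item[(b)] There is a jointly measurable version of $\rho$ such that $\rho(\cdot,y)$ is bounded and satisfies {\rm(C)} for $\mu_Y$-almost every $y$.
\end{enumerate}
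\end{theorem}

\begin{proof}
That (b) implies (a) is Lasanen's theorem. Assume (a). The measures $\mu_Y$ and $\nu$ are equivalent.

We first show that $Z_n\to Z$ almost everywhere for every sequence $\pi_n\to\pi$. Choose a continuous $g:F\to[1/3,2/3]$ that is not $\pi$-almost surely constant. The normalizations of $g\pi_n+(1-g)\pi$ also converge weakly to $\pi$. Fix a $y$ at which both sequences of posteriors converge, and omit it from the notation. Write $\mu^g=g\mu/\mu(g)$. The posteriors of the second sequence are
\[
s_n\mu_n^g+(1-s_n)\mu^{1-g},\qquad\text{where}\quad\frac{s_n}{1-s_n}=\frac{Z_n\,\mu_n(g)}{Z\,\mu(1-g)} .
\]
They converge to $\mu=\mu(g)\mu^g+\mu(1-g)\mu^{1-g}$. We have $\mu_n^g\to\mu^g$, and $\mu^g\ne\mu^{1-g}$ because $\mu$ is equivalent to $\pi$. Hence $s_n\to\mu(g)$, and so $Z_n\to Z$.

Since $F$ is separable, there are successively finer finite partitions $\mathcal P_j$ of $F$ into nonempty Borel sets with $\pi$-null boundaries, such that the cells of diameter greater than $1/j$ have total mass at most $1/j$. Give each $C\in\mathcal P_j$ the weight $w_j(C)=\pi(C)+1/(j\,\#\mathcal P_j)>0$. For any choice of points $x_C\in C$ and any bounded Lipschitz function $f$,
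\begin{equation}\label{tags}
\Big|\sum_{C\in\mathcal P_j}w_j(C)f(x_C)-\pi(f)\Big|\le\frac{\operatorname{Lip}(f)+3\|f\|_\infty}j .
\end{equation}
Let $u_C$ and $l_C$ be the essential supremum and infimum, with respect to $\nu$, of the family $\{\rho(x,\cdot):x\in C\}$. Both are attained on a countable subfamily. Thus
\[
\overline Z_j=\sum_Cw_j(C)u_C\qquad\text{and}\qquad\underline Z_j=\sum_Cw_j(C)l_C
\]
are the supremum and the infimum of countably many sums $\sum_Cw_j(C)\rho(x_C,\cdot)$. Select finitely many of these sums so that, outside a set of $\mu_Y$-measure $2^{-j}$, their maximum is at least $\min(\overline Z_j,j)-1/j$ and their minimum is at most $\underline Z_j+1/j$.

List the corresponding probability measures $(1+1/j)^{-1}\sum_Cw_j(C)\delta_{x_C}$ in the order of increasing $j$. By \eqref{tags}, this sequence converges weakly to $\pi$. The first part of the proof and the Borel--Cantelli lemma show that $\overline Z_j\to Z$ and $\underline Z_j\to Z$ almost everywhere.

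Let $C_j(x)$ be the cell of $\mathcal P_j$ that contains $x$. Define
\[
\rho'(x,y)=\max\Big\{\sup_jl_{C_j(x)}(y),\ \min\big\{\rho(x,y),\ \inf_ju_{C_j(x)}(y)\big\}\Big\}.
\]
This function is jointly measurable, and $\rho'(x,\cdot)=\rho(x,\cdot)$ almost everywhere for each $x$. Outside one null set of $y$ we have $l_C\le l_{C'}\le u_{C'}\le u_C$ for all cells $C'\subset C$. For such $y$ it follows that $l_C(y)\le\rho'(x,y)\le u_C(y)$ for every cell $C$ and every $x\in C$. Since $\overline Z_j(y)<\infty$ for large $j$ and all weights are positive, $\rho'(\cdot,y)$ is bounded. The cell boundaries are null, so the $\pi$-integral of the pointwise oscillation of $\rho'(\cdot,y)$ is at most $\overline Z_j(y)-\underline Z_j(y)$. This tends to zero, which proves (C).
\end{proof}

\section{Examples of noise}

We keep Assumption S and verify \eqref{hyp}. Theorems \ref{main} and \ref{mean} then apply.

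\subsection{Finite-dimensional noise}

Let $G=\R^d$, and let $\varepsilon$ have a Lebesgue density $D$ with $\int D\log^+D<\infty$. If $\E\log(1+|Y|)<\infty$, then \eqref{comp} with $q'(y)=c(1+|y|)^{-d-1}$ shows that $I(X;Y)<\infty$. The density $D$ may be essentially unbounded on every open set. The corresponding example in \cite[Section 5.1]{las} has $D$ bounded and continuous.

\subsection{Gaussian and Laplace noise}\label{gl}

\begin{corollary}\label{hilbert}
Let Assumptions A and S hold. Suppose that $L$ maps $F$ continuously into a separable Hilbert space $\mathcal H\subset G$ and that $d(x)\le C\|Lx\|_{\mathcal H}$. Then \eqref{hyp}, and hence the conclusions of Theorem \ref{main}, hold without any moment condition on the prior.
\end{corollary}

\begin{proof}
Let $(V_k')$ be an independent copy of $(V_k)$. By Lemma \ref{sector},
\[
\E d(V_k)^2\le2\kappa\mathcal D_{V_k}(\sqrt p)=\kappa\,\E d(V_k-V_k')^2\le\kappa\,\E\min\{2,\,C^2\|L(V_k-V_k')\|_{\mathcal H}^2\}.
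\]
The series $\sum L(V_k-V_k')$ has independent symmetric terms and converges almost surely in $\mathcal H$. The right side is therefore summable, by the three series theorem in Hilbert space \cite[Chapter 3]{kahane}.
\end{proof}

For Gaussian noise, let $\mathcal H$ be the Cameron--Martin space. Then $d(x)^2=2(1-\exp(-\|Lx\|_{\mathcal H}^2/8))$, so every continuous linear $L:F\to\mathcal H$ is allowed. In \cite[Section 5.2]{las} the composition of $L$ with the inverse noise covariance must map continuously into $G'$, and exponential moments are assumed.

Next let $G=\R^\infty$, and let the coordinates of $\varepsilon$ be independent with a common positive density $D$ such that $\sqrt D\in H^1(\R)$. The Laplace density is an example. The squared Hellinger distance is subadditive over coordinates, so $d(x)\le\|(\sqrt D)'\|_{L^2}\|Lx\|_{\ell^2}$. Kakutani's theorem \cite{kak} gives the domination. Thus every continuous linear $L:F\to\ell^2$ is allowed. The Laplace example in \cite[Section 5.7]{las} requires $\ell^1$ signals and an exponential moment.

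These results lie outside the reach of (C). Take white noise on $\R^\infty$, let $F=\ell^2$, and let $L$ be the inclusion. For any version of $\rho$ and almost every $y$, the formula $\rho(x,y)=\exp(\sum x_iy_i-\|x\|^2/2)$ holds for all finitely supported rational $x$. For rational $s>0$ and large $i$ we get $\rho(x+se_i,y)=\rho(x,y)e^{sy_i-s^2/2}$. Since $\limsup y_i=\infty$, the likelihood is unbounded on every ball. By Theorem \ref{converse}, every prior other than a point mass has approximations for which almost sure posterior convergence fails. By Corollary \ref{hilbert}, truncation of a sectorial series never fails.

\subsection{Gaussian dominated noise}

Let $\mu_\varepsilon=f\nu$, where $\nu$ is centered Gaussian with Cameron--Martin space $\mathcal H\supset L(F)$. If $\nu(f\log f)<\infty$ and $\E\|LX\|_{\mathcal H}^2<\infty$, then \eqref{gauss} gives \eqref{hyp}. No continuity or positivity of $f$ is needed. For instance, the noise may be Gaussian noise conditioned on any Borel set of positive measure.

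\section{Examples of prior approximations}

\subsection{Random series}

Let $V_k=\xi_k\phi_k$. By Khintchine's theorem, a symmetric unimodal distribution is a mixture of uniform distributions on intervals $[-a,a]$, $a\ge0$. Since $\sin t/t\ge-1/3$, its characteristic function takes values in $[-1/3,1]$, and \eqref{angle} holds with $\kappa=2$. This covers Gaussian, uniform, exponential power, Student and symmetric stable coefficients, as well as their mixtures with an atom at zero. The distribution may change with $k$.

Identically distributed coefficients with a density, mean zero and variance $\sigma^2<\infty$ also satisfy \eqref{angle}, with no symmetry. Indeed, their characteristic function $\varphi$ satisfies $|1-\varphi(t)|\sim1-|\varphi(t)|\sim\sigma^2t^2/2$ at zero, and $\sup_{|t|\ge\delta}|\varphi(t)|<1$ for every $\delta>0$. Centered finite-dimensional Gaussian blocks $V_k$ are $1$-sectorial. A fixed prior mean that is present in every $X_n$ can be absorbed into the noise. In contrast, random signs violate \eqref{angle} at $t=\pi$, so Theorem \ref{sharp} gives a counterexample for them.

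\subsection{Hyperparametric models}

The terms may also be dependent through a hyperparameter.

\begin{corollary}
Let Assumption A hold, and let $\Lambda$ be a random variable in a Polish space such that $(\Lambda,(V_k))$ is independent of $\varepsilon$. Suppose that Assumption S holds conditionally on $\Lambda$, with a fixed $\kappa$. If $I(X;Y)<\infty$, then all conclusions of Theorem \ref{main} hold.
\end{corollary}

\begin{proof}
Let $I_\Lambda$ be the mutual information in the conditional model. By \eqref{comp}, $\E I_\Lambda\le I(X;Y)$. Theorem \ref{max} gives
\[
\E\int\sup_n\E[\rho(X_n,y)|\Lambda]\,d\nu(y)\le\E M(4\kappa I_\Lambda)<\infty .
\]
By Theorem \ref{main} and Fubini's theorem, for almost every $y$ the variables $\E[\,|\rho(X_n,y)-\rho(X,y)|\,|\Lambda]$ tend to zero almost surely. By the displayed bound they have an integrable majorant. Dominated convergence gives \eqref{lone}, and the other conclusions follow as before.
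\end{proof}

\section{Conclusions}

When all weakly convergent approximations are admitted, pointwise regularity of a positive likelihood is necessary for almost sure posterior convergence (Theorem \ref{converse}). For truncated series in linear problems it can be replaced by the finiteness of a single number, the mutual information (Theorems \ref{main} and \ref{mean}). Among identically distributed coefficients of finite variance, this is possible exactly for those of bounded angular ratio (Theorem \ref{sharp}).

Our conclusions hold for almost every observation. They cannot be stated for a prescribed one, since the likelihood is itself defined only up to null sets. We have not determined how far \eqref{hyp} can be weakened. The maximal inequality uses the commutativity of translations, so its proof does not extend to nonlinear $L$. Undominated problems are not treated here.

\end{document}
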